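\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Non-overshooting finite-time control of perturbed integrator chains
from one uncertain output measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A dynamic sliding mode controller is constructed for a chain of $n\ge2$
integrators with a matched disturbance of known bound $D$. It receives no
derivatives, only the output multiplied by an unknown factor that varies
arbitrarily in a known interval $[1,H]$. From every initial state with nonzero
output, the state reaches the origin before an assigned time and stays there.
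The output does not overshoot, and the control is bounded along each motion and
continuous until convergence. The control amplitude at the end of the transient
is at most of order $DH^{n-1}$. For a plant starting at rest, a simpler
initialization gives this bound on the whole motion, and no causal
non-overshooting feedback can have a smaller order. Additive noise is treated
for a regularized version. It is also proved that the second-order state
feedback of Ruderman and Efimov, known to converge for gains
$\gamma>D^{1.5}+D+\frac12$, converges for all admissible disturbances if and
only if $\gamma>D$.
\end{abstract}

\section{Introduction}

When a set-point lies on the border of a forbidden region, exact convergence and
safety compete with each other. The distance to the border has to vanish in
finite time, whereas the disturbance that may push the output across it does not
vanish. A controller usually resolves this conflict by comparing the remaining
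distance with the speed of approach, and so it depends on good measurements of
both.

For the perturbed double integrator, Ruderman and Efimov \cite{RE1} obtained such
a controller by adding a relay of gain $\gamma$ to a damping term inversely
proportional to the output. They proved finite-time convergence without overshoot
from all states with nonzero output, provided that $\gamma>D^{1.5}+D+\frac12$,
where $D$ bounds the disturbance. As in quasi-continuous sliding mode control
\cite{Levant05}, the input is continuous until the origin is reached. The law was
regularized in \cite{RE2} and modified in \cite{RE3}. The latter work expects
$\gamma>D$ to be sufficient, but does not prove it. For higher orders,
non-overshooting state feedbacks have been designed by backstepping \cite{KB} and
by homogeneity \cite{PK}, with gains selected according to the initial state.
When only the output is available, observer-based barrier functions ensure safety
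given a bound on the estimation error \cite{AP,Wijk}, and derivative-free funnel
controllers keep an exactly measured output between prescribed bounds
\cite{IRT,SB}. Stabilization through a sensor of unknown time-varying sensitivity
has been studied as well \cite{Chen,ShenLin}, also in finite time \cite{Sun},
although overshoot is not the subject of these works.

This paper shows that the guarantees of \cite{RE1} need neither the velocity, nor
an exact value of the output, nor order two. One measurement, with any known
relative error bound below $100\%$, suffices at every order, and no bound on the
unmeasured initial derivatives is required. We also determine the cost of an
inaccurate sensor. If its sensitivity ranges over $[1,H]$, the least control
amplitude that brings the plant from rest to zero without overshoot is
$DH^{n-1}$, up to factors depending only on the order $n$. We are not aware of an
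earlier result of either kind. The new controller is dynamic, has one start-up
event, and its constants are large. For the static laws of \cite{RE1,RE3}
themselves, we prove that $\gamma>D$ is necessary and sufficient, with bounds on
the settling time and on the control that are exact for motions from rest.

The design uses several known ideas. The change of time follows \cite{RE1}.
Dynamic scaling with coupled Lyapunov inequalities comes from \cite{Praly,KK},
see also \cite{CUB,PK}, and a scale that shrinks linearly in time is typical of
prescribed-time control \cite{HK,CUB}. Enlarging and reducing the scale resembles
the zooming of \cite{BL}, and it is driven by a filtered switching signal, as in
\cite{UP}. Two separated gains are used against sensor uncertainty in
\cite{Chen}.

Section~\ref{sec:2} states the problem and the control law. Section~\ref{sec:3}
establishes existence of solutions and stability, then the main result
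(Theorem~\ref{thm:main}), and finally the lower bound (Theorem~\ref{thm:lower}).
Section~\ref{sec:4} deals with the second-order state feedback
(Theorem~\ref{thm:state}), and Section~\ref{sec:5} concludes. Two auxiliary
lemmas are proved in the Appendix.

\section{Nonlinear output feedback control}\label{sec:2}

\subsection{Problem statement}

Let $n\ge2$. The plant and the sensor are
\begin{equation}\label{eq:plant}
y^{(n)}(t)=u(t)+d(t),\qquad m(t)=\theta(t)y(t)+\nu(t),\qquad t\ge0,
\end{equation}
where the unknown measurable signals satisfy, for all $t$,
\[
|d(t)|\le D,\qquad 1\le\theta(t)\le H,\qquad|\nu(t)|\le\varepsilon .
\]
The numbers $D>0$ and $H\ge1$ are known, and only $m$ is available for feedback.
The main case is $\varepsilon=0$. A sensor with relative error at most
$\vartheta<1$ has this form, with $H=(1+\vartheta)/(1-\vartheta)$, once its
reading is divided by $1-\vartheta$. With $x=(y,\dots,y^{(n-1)})^\top$ we write
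$\dot x=Ax+B(u+d)$ and $y=E^\top x$, where $A$ is the upper shift matrix and $E$,
$B$ are the first and last coordinate vectors.

For every $x(0)$ with $y_0:=y(0)\ne0$, the goal is to have $y(t)y_0>0$ on a
finite interval $[0,T)$ and $x(t)=0$ for $t\ge T$, with a bounded control that is
continuous on $[0,T)$. Below, $C$ denotes positive constants that depend only on
$n$ and $H$ and may change from line to line, and $s_+=\max\{s,0\}$.

\subsection{Control law}

\emph{Constants.} Let $G=\diag(n,\dots,1)$ and $G_\alpha=G+\alpha I$. Take the
matrices $P,R\succ0$ of Lemma~\ref{lem:matrix} in the Appendix, and put
\[
L=P^{-1}E,\quad F=B^\top R,\quad L^h=(h^{1-i}L_i)_{i=1}^n,\quad
\|e\|^2=e^\top Pe,\quad\|\xi\|_R^2=\xi^\top R\xi .
\]
By that lemma and equivalence of norms, there are $a\in(0,\frac14]$ and $b\ge1$,
depending only on $n$, such that for all $e,\xi\in\mathbb R^n$, $\alpha\in[0,1]$
and $h\ge1$,
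\begin{gather}
e^\top PAe\le\tfrac12e_1^2-4a\|e\|^2,\qquad
\tfrac12\|e\|^2\le e^\top PG_\alpha e\le b\|e\|^2,\label{eq:P}\\
\xi^\top R(A-BF)\xi\le-2a\|\xi\|_R^2,\qquad
0\le\xi^\top RG_\alpha\xi\le b\|\xi\|_R^2,\label{eq:R}\\
b^{-1}\max_i|e_i|\le\|e\|\le b\max_i|e_i|,\qquad
|\xi_i|,\,|F\xi|\le b\|\xi\|_R,\nonumber\\
b^{-1}\le L_1\le b,\qquad|L_n|,\,\|B\|_R\ge b^{-1},\qquad\|L^h\|_R\le b.\nonumber
\end{gather}
Define
\begin{equation}\label{eq:par}
\begin{gathered}
\mu=\frac a{3nb},\qquad\Gamma=2b^2,\qquad\beta=\frac{6nb^3}a,\qquad
M=\beta+1+(n+1)\Gamma,\\
k=\frac{(32Mb^2)^2}a,\qquad\Xi=\frac{kb}a,\qquad h=16b\,\Xi H,\qquad
c_n=16^{n-1}(b\,\Xi)^n .
\end{gathered}
\end{equation}
Only $h$ depends on $H$.

Let $\varphi$ be the odd continuous function that equals $-1$ on
$[\frac1{16H},\frac12]$, equals $1$ on $[1,\infty)$, and is affine on
$[0,\frac1{16H}]$ and on $[\frac12,1]$. Let $g$ be the even continuous function
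that equals $-\mu$ on $[0,\frac14]$, equals $\Gamma$ on $[\frac12,\infty)$, and
is affine in between.

\emph{Dynamics.} The controller has the state
$(w,\chi,\rho)\in\mathbb R^n\times\mathbb R\times\mathbb R_+$, a tuning gain
$\gamma\ge D$, and a constant $\kappa\ge0$ that is set at start-up. For $\rho>0$
put
\begin{gather*}
K(\rho)=\gamma+\kappa\rho,\qquad r_i(\rho)=K(\rho)\rho^{n+1-i},\qquad r=r_1,\qquad
\Lambda=\diag(r_1,\dots,r_n),\\
\xi_i=h^{2-i}w_i/r_i(\rho),\qquad z=\chi/\rho .
\end{gather*}
With $\varphi$ evaluated at $m/r(\rho)$, the control law is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
u&=-h^{n-1}K(\rho)F\xi,&\qquad\dot w&=Aw+Bu+k\rho^{-1}\Lambda L\varphi,\\
\dot\rho&=v,&\dot\chi&=\beta(\varphi-z)+vz .
\end{aligned}
\end{equation}
The \emph{exact law} has $v=g(z)$. The \emph{regularized law} has a parameter
$\delta>0$ and
\[
v=\max\{g(z),\,\mu(1-\rho/\rho_*)\},\qquad r(\rho_*)=\delta .
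\]
It is always started in the invariant region $\rho\ge\rho_*$. For the exact law
we set $\delta=\rho_*=0$. In both cases
\begin{equation}\label{eq:v}
-\mu\le v\le\Gamma,\qquad v=\Gamma\ \text{ if }|z|\ge\tfrac12,\qquad
v=-\mu\ \text{ if }|z|\le\tfrac14\text{ and }\rho\ge2\rho_* .
\end{equation}

The state space of the controller is the closed set
\[
\mathcal C=\{(w,\chi,\rho):\rho>0,\ \|\xi\|_R\le\Xi,\ |z|\le1\}\cup\{0\}.
\]
On it the right-hand sides of \eqref{eq:ctrl} are locally bounded, and they are
discontinuous at $0$ only. There we use the usual convexification
\cite{Filippov}: $(u,\dot w,\dot\chi,\dot\rho)$ belongs to the convex hull of the
limits of the right-hand sides as the controller state tends to $0$ in
$\mathcal C$ and the measurement tends to $m(t)$.

\emph{Start-up.} Choose a deadline $T_{\max}\in(0,\infty]$ and let
$m_0=|m(0)|>0$. Apply $u=0$ until
\begin{equation}\label{eq:t0}
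t_0=\min\Bigl\{\frac{T_{\max}}2,\ \Bigl(\frac{m_0}\gamma\Bigr)^{1/n},\
\inf\Bigl\{t:|m(t)|\notin\Bigl(\frac{m_0}{4H},4Hm_0\Bigr)\Bigr\}\Bigr\}.
\end{equation}
Then switch on \eqref{eq:ctrl} with
\begin{equation}\label{eq:init}
w=0,\qquad\chi=0,\qquad\rho=\rho_0:=\lambda t_0,\qquad
\lambda=\min\Bigl\{\mu,\frac1{40qH^3}\Bigr\},
\end{equation}
and with $\kappa$ determined by $r(\rho_0)=|m(t_0)|$. Here $q=2\,n!\,(2n)^{n-1}$.
Lemma~\ref{lem:start} will show that $t_0>0$ and $\kappa\ge0$. If $x(0)=0$, the
exact law is started at $0\in\mathcal C$ with $\kappa=0$.

\subsection{Example}

For $n=2$ one finds $L=(4,2)^\top$ and $F=(2,4)$, so that
\[
u=-\frac{2h^2}{\rho^2}w_1-\frac{4h}\rho w_2,\qquad
\dot w_1=w_2+4kK\rho\,\varphi,\qquad\dot w_2=u+2kK\varphi .
\]
Thus $w$ is a copy of the plant, and a fast PD loop keeps $w_1$ small. The error
$x_1-w_1$ is then nearly the output, and $\varphi$ acts directly on its velocity.
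It pulls the output towards zero when $|m|\ge r$, and pushes it away when
$r/(16H)\le|m|\le r/2$. The output is trapped in a band proportional to $r$,
which closes in finite time. The variable $z$ is an average of $\varphi$. It
becomes large, and reopens the band, if the plant state is too large for the
current scale $\rho$.

\section{Analysis}\label{sec:3}

Where $\rho>0$, introduce the time $\tau$ by $\mathrm d\tau=\mathrm dt/\rho$, and
denote $\mathrm d/\mathrm d\tau$ by a prime. Let $e=\Lambda^{-1}(x-w)$ and
$\alpha=\kappa\rho/K\in[0,1]$. Since $r_{i+1}=r_i/\rho$ and
$r_i'/r_i=v(n+1-i+\alpha)$, the closed loop becomes
\begin{align}
e'&=Ae+Bd/K-kL\varphi-vG_\alpha e,\label{eq:e}\\
\xi'&=h\bigl((A-BF)\xi+kL^h\varphi\bigr)-vG_\alpha\xi,\label{eq:xi}\\
z'&=\beta(\varphi-z),\qquad(\ln\rho)'=v,\label{eq:z}
\end{align}
with $y/r=e_1+\xi_1/h$ and $|d|/K\le1$. We will use without further comment that
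$|w_i|\le Cr_i(\rho)$ on $\mathcal C$, and that
$l\,r_i(\sigma)\le r_i(l\sigma)\le l^{n+1}r_i(\sigma)$ for $l\ge1$. In the next
two subsections $\kappa\ge0$ is arbitrary, and \eqref{eq:ctrl} runs from $t=0$.

\subsection{Existence of solutions}

\begin{prop}\label{prop:exist}
From any plant state and any controller state in $\mathcal C\setminus\{0\}$, the
system \eqref{eq:plant}, \eqref{eq:ctrl} has a unique solution up to the first
zero of $\rho$, and for all $t\ge0$ if there is no such zero. The controller
state stays in $\mathcal C$, and $u$ is continuous while $\rho>0$. Everywhere on
$\mathcal C$,
\begin{equation}\label{eq:ubound}
|u|\le c_nH^{n-1}K(\rho).
\end{equation}
If $\varepsilon=0$, the zero function is a solution under the exact law.
\end{prop}

\begin{proof}
For $\rho>0$ the right-hand side is locally Lipschitz in the state, uniformly in
$t$, and measurable in $t$. This gives local existence and uniqueness. As
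$|\varphi|\le1$, the bound $|z|\le1$ is preserved. By \eqref{eq:R}, \eqref{eq:xi}
and $\mu b\le a\le ah$,
\[
\tfrac12\bigl(\|\xi\|_R^2\bigr)'\le h\|\xi\|_R\bigl(kb-a\|\xi\|_R\bigr),
\]
so $\|\xi\|_R\le\Xi$ is preserved too. On $\mathcal C$ we have
$|u|\le h^{n-1}Kb\,\Xi$, which is \eqref{eq:ubound}. Since $|\dot\rho|\le\Gamma$,
all derivatives are bounded on finite time intervals. Hence the solution extends
up to and including the first zero of $\rho$.

Let $x=0$ and $m=0$. Arbitrary values $\|\xi\|_R\le\Xi$, $|z|\le1$,
$|\varphi|\le1$ can be held fixed while $\rho$ and the measurement tend to zero.
In the limit $\dot w_i=0$ for $i<n$, and $\dot w_n=u+k\gamma L_n\varphi$. The
maximum of $F\xi$ is $\Xi\|B\|_R\ge1$, so $\xi$ can be chosen to give $u=-d$.
Take $\varphi=d/(k\gamma L_n)$. Then $\dot w_n=0$ and
$|\varphi|\le b/k\le\frac14$. Let $z_*\in(\frac14,\frac12)$ be the positive zero
of $g$. The choices $z=\pm z_*$ give $\dot\rho=0$ and values of $\dot\chi$ of
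opposite signs. A convex combination of them gives zero velocity.
\end{proof}

\subsection{Analysis of stability}

Define $\rho_\varepsilon\ge0$ by $r(\rho_\varepsilon)=16H\varepsilon$, and let
\[
N=\|e\|,\qquad N_0=2\sqrt{k/a}=\frac k{16Mb^2},\qquad
\zeta=z+\frac{\beta e_1}{kL_1},\qquad
\Omega=\{(e,z):N\le N_0,\ |\zeta|\le\tfrac18\}.
\]
Note that $2b/a\le N_0\le k/b$.

\begin{lem}\label{lem:attr}
On any time interval on which $\rho>0$ and $\rho\ge\rho_\varepsilon$, the
following holds.
\begin{enumerate}
\item If $N\le\bar N$ initially, then $N\le\max\{3\bar N,k/b\}$ throughout, and
$(e,z)\in\Omega$ after a $\tau$-time bounded in terms of $n$ and $\bar N$.
\item The set $\Omega$ is forward invariant, and $|z|<\frac14$ in it.
\item The sets $\Omega\cap\{\pm e_1\ge\frac5{16H}\}$ are forward invariant.
\end{enumerate}
\end{lem}

\begin{proof}
We have $m/r=\theta(e_1+\xi_1/h)+\nu/r$, where $|\xi_1|/h$ and $|\nu|/r$ are at
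most $1/(16H)$. Hence $\varphi=\sign e_1$ for $|e_1|\ge2$, and in all cases
\begin{equation}\label{eq:sector}
e_1\varphi\ge|e_1|-4 .
\end{equation}
From \eqref{eq:P}, \eqref{eq:e}, \eqref{eq:sector}, $PL=E$ and $\mu b\le a$ we
obtain
\begin{equation}\label{eq:N}
NN'\le\tfrac12e_1^2-k|e_1|+4k+bN-\bigl(3a+\tfrac12v_+\bigr)N^2 .
\end{equation}
The first row of \eqref{eq:e} reads
\begin{equation}\label{eq:e1}
e_1'=e_2-kL_1\varphi-v(n+\alpha)e_1 .
\end{equation}

\emph{Large errors.} Consider $W=N-(b/\beta)ze_1$, for which
$N/2\le W\le3N/2$. Let $N\ge k/(3b)$. By \eqref{eq:N}, \eqref{eq:e1} and
\eqref{eq:sector}, respectively,
\begin{align*}
N'&\le\tfrac b2|e_1|+13b-\bigl(3a+\tfrac12v_+\bigr)N,\\
(b/\beta)|e_1'|&\le\frac a{6nb^2}\bigl(b+3b^2+(1+v_+)(n+1)b\bigr)N
\le\bigl(a+\tfrac14v_+\bigr)N,\\
-(b/\beta)z'e_1&=-b(\varphi-z)e_1\le4b-b(1-|z|)|e_1| .
\end{align*}
Adding these estimates gives
\[
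W'\le-2aN+17b+\Bigl[b\bigl(|z|-\tfrac12\bigr)|e_1|-\tfrac14v_+N\Bigr].
\]
The bracket is nonpositive for $|z|\le\frac12$. For $|z|\ge\frac12$ it is at most
$\frac12b^2N-\frac14\Gamma N=0$. Also $17b\le aN$, because $k\ge51b^2/a$. Thus
$W'\le-\frac23aW$. This applies whenever $W\ge k/(2b)$. Consequently
$N\le3\bar N$ until $W\le k/(2b)$, which happens within a bounded $\tau$-time,
and at that instant $N\le k/b$.

\emph{Moderate errors.} Let $N_0\le N\le2k/b$. Then $|e_1|\le2k$, $4k\le aN^2$
and $bN\le aN^2$, so \eqref{eq:N} gives $N'\le-aN$. Hence $N$ stays at most
$k/b$, and it enters the forward invariant interval $[0,N_0]$ within a bounded
$\tau$-time.

\emph{Small errors.} For $N\le N_0$,
\begin{equation}\label{eq:small}
\beta|e_1|+|e_2|+|v|(n+\alpha)|e_1|\le MbN_0\le kL_1/16 .
\end{equation}
In particular $|\zeta-z|\le\frac1{16}$. The terms with $\varphi$ cancel in
\[
\zeta'=-\beta\zeta+\frac\beta{kL_1}\bigl(\beta e_1+e_2-v(n+\alpha)e_1\bigr),
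\]
so $|\zeta|'\le-\beta(|\zeta|-\frac1{16})$. Since $|\zeta|\le\frac{17}{16}$, the
inequality $|\zeta|\le\frac18$ is reached within a bounded $\tau$-time and then
persists. It implies $|z|\le\frac3{16}$. This proves 1) and 2).

If $3\le16He_1\le5$, then $\frac1{16H}\le m/r\le\frac7{16}$, and so
$\varphi=-1$. In $\Omega$, \eqref{eq:e1} and \eqref{eq:small} give
$e_1'\ge\frac{15}{16}kL_1>0$ on this strip. Together with the symmetric argument
for negative $e_1$, this proves 3).
\end{proof}

The next lemma shows that the scale $\rho$ cannot remain much smaller than the
plant state. It also covers solutions that pass through $\rho=0$.

\begin{lem}\label{lem:norm}
Let $\sigma>0$. If a solution satisfies $\max\{\rho(t),\rho_\varepsilon\}\le\sigma$
at an instant $t\ge10n\sigma$, then $|x_i(t)|\le Cr_i(\sigma)$ for all $i$.
\end{lem}

\begin{proof}
On $I=[t-10n\sigma,t]$ we have $\rho\le2\sigma$, because $\dot\rho\ge-\mu$ and
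$10n\mu\le1$. By \eqref{eq:ubound}, $|y^{(n)}|\le Cr(\sigma)\sigma^{-n}$ on $I$.

Suppose that $|y|\ge2r(2\sigma)$ on a subinterval of $I$, and let $s=\sign y$
there. Then $sm\ge r(2\sigma)$, so $\varphi=s$ and
\[
\frac{\mathrm d}{\mathrm dt}(\rho+s\chi)=v(1+sz)+\beta(1-sz)\ge1 .
\]
Indeed, the middle expression is at least $\Gamma$ if $sz\ge\frac12$, and at least
$\beta/2-2\mu$ otherwise. The inequality is preserved under limits and convex
combinations, so it holds at $\rho=0$ as well. As $0\le\rho+s\chi\le4\sigma$, the
subinterval has length at most $4\sigma$.

Split $I$ into $2n$ pieces of length $5\sigma$, and in every second piece select a
point where $|y|<2r(2\sigma)$. These $n$ points are at least $5\sigma$ apart.
Lemma~\ref{lem:interp} in the Appendix gives
$|x_i(t)|\le Cr(\sigma)\sigma^{1-i}=Cr_i(\sigma)$.
\end{proof}

We measure the closed-loop state by
\[
S=\min\{\sigma\ge\rho:\ |x_i|\le r_i(\sigma),\ i=1,\dots,n\},
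\]
which is continuous, positive definite and proper on
$\mathbb R^n\times\mathcal C$. Let $\sigma_0=\max\{\rho_\varepsilon,2\rho_*\}$.

\begin{thm}\label{thm:stab}
Let $\gamma\ge D$ and $\kappa\ge0$. For every solution of \eqref{eq:plant},
\eqref{eq:ctrl} and every $\sigma>\max\{S(0),\sigma_0\}$, the estimates
\begin{equation}\label{eq:iss}
S(t)\le C\sigma\quad(t\ge0),\qquad S(t)\le C\sigma_0\quad(t\ge C\sigma)
\end{equation}
hold on its interval of definition. For the exact law with $\varepsilon=0$, the
origin is uniformly stable. In this case the solution from the origin, or from any
state with $\rho(0)>0$, exists for all $t\ge0$, is unique, and vanishes
identically from the first zero of $\rho$ on, which occurs in finite time.
\end{thm}

\begin{proof}
We begin with the following fact.

$(*)$ \emph{If $\rho(t')=\sigma'>\sigma_0$ and $S(t')\le C\sigma'$, then, with a
larger $C$, the variable $\rho$ comes down to $\sigma_0$ by the time
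$t'+C\sigma'$, and $S\le C\sigma'$ until it does.}

Indeed, $N(t')\le C$, and Lemma~\ref{lem:attr} applies while $\rho>\sigma_0$. So
$N\le C$, hence $S\le C\rho$, and the $\tau$-time spent outside $\Omega$ is at
most $C$. During that time $\rho\le C\sigma'$ by \eqref{eq:z}, and the elapsed
real time $\int\rho\,\mathrm d\tau$ is at most $C\sigma'$. Inside $\Omega$ we have
$\dot\rho=-\mu$ by \eqref{eq:v}. This proves $(*)$.

Put $t_1=10n\sigma$. On $[0,t_1]$ we have $\rho\le C\sigma$ and
$|y^{(n)}|\le CK(\sigma)$, so integration gives $S\le C\sigma$. If
$\rho(t_1)>\sigma_0$, then $S(t_1)\le C\rho(t_1)$. This is immediate when
$\rho(t_1)\ge\sigma$, and follows from Lemma~\ref{lem:norm} otherwise. By $(*)$,
there is in all cases an instant $t_2\in[t_1,C\sigma]$ such that
$\rho(t_2)\le\sigma_0$ and $S\le C\sigma$ on $[0,t_2]$.

Now let $t\ge t_2$ and $\sigma'\in(\sigma_0,\sigma]$. If $\rho(t)\le\sigma'$,
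Lemma~\ref{lem:norm} gives $S(t)\le C\sigma'$. Otherwise, let $t'\in(t_2,t)$ be
the last instant before $t$ with $\rho(t')=\sigma'$. Lemma~\ref{lem:norm} at $t'$,
followed by $(*)$, again gives $S(t)\le C\sigma'$. Letting
$\sigma'\downarrow\sigma_0$ proves \eqref{eq:iss}.

For the exact law with $\varepsilon=0$ we have $\sigma_0=0$. Then \eqref{eq:iss}
gives uniform stability, and letting $\sigma\downarrow0$ shows that no solution
leaves the origin. The solution of Proposition~\ref{prop:exist} has a first zero
$T>0$ of $\rho$ by \eqref{eq:iss}, and $x(T)=0$ by Lemma~\ref{lem:norm} with
$\sigma\downarrow0$. The zero solution is its only continuation.
\end{proof}

\subsection{Non-overshooting finite-time convergence and control boundedness}

It remains to show that the start-up places the state in one of the invariant sets
of Lemma~\ref{lem:attr}. The reason is that large initial derivatives reveal
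themselves through a small $t_0$. Put
\[
\bar\varepsilon=\max\{16H\varepsilon,\delta\},\qquad
\omega=\max\Bigl\{\frac1{T_{\max}},\ \Bigl(\frac\gamma{|y_0|}\Bigr)^{1/n},\
\max_{1\le i<n}\Bigl|\frac{y^{(i)}(0)}{y_0}\Bigr|^{1/i}\Bigr\}.
\]
The controller does not know $\omega$.

\begin{lem}\label{lem:start}
Let $m_0>0$ and $m_0\ge8H^2\bar\varepsilon$. Then $t_0\ge1/(3\omega)$ and
$\kappa\ge0$. On $[0,t_0]$ the output does not vanish, and
$|y^{(i)}|\le5qHm_0t_0^{-i}$ for $0\le i<n$. Moreover, $|m(t_0)|\le5H^2m_0$ and
\begin{equation}\label{eq:good}
r(\rho_0)=|m(t_0)|\ge\bar\varepsilon,\qquad
|x_i(t_0)|\le r_i(\rho_0)\quad(2\le i\le n).
\end{equation}
After any initialization with $w=0$, $\chi=0$, $\rho=\rho_0>0$ that satisfies
\eqref{eq:good}, we have
\begin{equation}\label{eq:positive}
(e,z)\in\Omega,\qquad y\,\sign y(t_0)\ge\frac{r(\rho)}{4H}
\end{equation}
as long as $\rho>0$ and $\rho\ge\rho_\varepsilon$.
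\end{lem}

\begin{proof}
The assumption gives $\varepsilon\le m_0/(128H^3)$, and we have
$(m_0-\varepsilon)/H\le|y_0|\le m_0+\varepsilon$. For $u=0$ and
$t\le1/(3\omega)$, Taylor's formula yields
\[
|y(t)-y_0|\le|y_0|\bigl(\exp(\omega t)-1\bigr)\le|y_0|/2 .
\]
Hence
$m_0/(4H)<\frac12|y_0|-\varepsilon\le|m(t)|\le\frac32H|y_0|+\varepsilon<4Hm_0$.
The first two entries in \eqref{eq:t0} are at least $1/(2\omega)$. Therefore
$t_0\ge1/(3\omega)$.

By \eqref{eq:t0} and continuity of $y$, on the closed interval $[0,t_0]$ we have
\[
0<\frac{m_0}{4H^2}-\varepsilon\le|y|\le4Hm_0+\varepsilon .
\]
It follows that $\bar\varepsilon\le m_0/(8H^2)\le|m(t_0)|\le5H^2m_0$. As
$\gamma\rho_0^n\le\lambda^nm_0\le|m(t_0)|$, we get $\kappa\ge0$. Since
$|y^{(n)}|\le\gamma\le m_0t_0^{-n}$, Lemma~\ref{lem:interp} gives the stated
bounds on the derivatives. For $1\le i<n$ they imply
\[
|y^{(i)}(t_0)|\le40qH^3\lambda^i\,|m(t_0)|\rho_0^{-i}\le r_{i+1}(\rho_0),
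\]
which completes \eqref{eq:good}.

Under \eqref{eq:good}, at $t_0$ we have
$\frac{15}{16H}\le|e_1|\le\frac{17}{16}$, $|e_i|\le1$ for $i\ge2$, and $z=0$.
Thus $N\le2b\le N_0$, and $|\zeta|\le\frac1{16}$ by \eqref{eq:small}.
Lemma~\ref{lem:attr} keeps the state in $\Omega$ with
$e_1\sign y(t_0)\ge\frac5{16H}$. Since $|y/r-e_1|\le\frac1{16H}$, this proves
\eqref{eq:positive}.
\end{proof}

\begin{thm}[Main result]\label{thm:main}
Let $n\ge2$, $H\ge1$, $\gamma\ge D$ and $\varepsilon=0$, and apply the exact law
\eqref{eq:ctrl} with the start-up \eqref{eq:t0}, \eqref{eq:init}. For every
$x(0)$ with $y_0\ne0$ and all admissible $d$ and $\theta$, there is a unique
solution on $[0,\infty)$, and there is a time
\[
T\le\min\bigl\{T_{\max},\,2(H|y_0|/\gamma)^{1/n}\bigr\}
\]
such that:
\begin{enumerate}
\item $y(t)y_0>0$ for $t<T$, and $x(t)=0$ for $t\ge T$;
\item $u$ is continuous on $[0,T)$;
\item $|y^{(i)}(t)|\le C|y_0|\omega^i$ for $0\le i<n$, and
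$|u(t)|\le C|y_0|\omega^n$;
\item $|u(t)|\le c_nH^{n-1}\bigl(\gamma+\kappa\mu(T-t)_+\bigr)$, where $c_n$
depends only on $n$.
\end{enumerate}
If $|y^{(i)}(0)|\le\gamma^{i/n}|y_0|^{1-i/n}$ for $1\le i<n$, in particular if the
plant is at rest, one may instead start at $t_0=0$ with $w=0$, $\chi=0$,
$\kappa=0$ and $\rho_0=(m_0/\gamma)^{1/n}$. Then 1) and 2) hold with
$T=\rho_0/\mu$, and
\begin{equation}\label{eq:rest}
|u(t)|\le c_n\gamma H^{n-1}\qquad\text{for all }t\ge0 .
\end{equation}
\end{thm}

\begin{proof}
Here $\bar\varepsilon=0$ and $|y_0|\le m_0\le H|y_0|$, so Lemma~\ref{lem:start}
applies. By \eqref{eq:positive}, Lemma~\ref{lem:attr} and \eqref{eq:v}, we have
$\rho(t)=\mu(T-t)$ on $[t_0,T]$, where $T=t_0+\rho_0/\mu\le2t_0$. The bound on $T$
follows from \eqref{eq:t0}. The output keeps its strict sign before $T$ by
Lemma~\ref{lem:start}. Theorem~\ref{thm:stab} gives existence, uniqueness, and
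$x=0$ from $T$ on. The control is continuous on $[t_0,T)$, and it joins $u=0$
continuously because $w(t_0)=0$. This proves 1) and 2).

On $[0,t_0]$, assertion 3) follows from Lemma~\ref{lem:start}. On $[t_0,T)$ the
state lies in $\Omega$, so
$|y^{(i)}|\le Cr_{i+1}(\rho_0)=C|m(t_0)|\rho_0^{-i}$. Likewise
$|u|\le CK(\rho_0)=C|m(t_0)|\rho_0^{-n}$ for $t\ge t_0$. Now use
$|m(t_0)|\le C|y_0|$ and $\rho_0\ge\lambda/(3\omega)$. Assertion 4) is
\eqref{eq:ubound}.

For the second initialization, $r_{i+1}(\rho_0)=\gamma^{i/n}m_0^{1-i/n}$, so
\eqref{eq:good} holds. The proof of 1) and 2) is unchanged, and \eqref{eq:rest} is
\eqref{eq:ubound} with $\kappa=0$.
\end{proof}

\begin{rem}
For $n=2$ and $T_{\max}=\infty$, the theorem gives $|y|\le C|y_0|$,
$|\dot y|\le C\max\{\sqrt{\gamma|y_0|},|\dot y(0)|\}$ and
$|u|\le C\max\{\gamma,\dot y(0)^2/|y_0|\}$. Together with the bound on $T$, these
are the class-$\mathcal K$ estimates required in \cite{RE1} and, up to a constant
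factor, its control bound. The dependence on the initial derivatives in 3) is
unavoidable. By Lemma~\ref{lem:interp} with $\ell=(Y/V)^{1/n}$, every motion with
$|y|\le Y=C|y_0|$ and $|u+d|\le V$ has $|y^{(i)}(0)|\le qY^{1-i/n}V^{i/n}$.
\end{rem}

With additive noise, the regularized law keeps these properties approximately.

\begin{prop}\label{prop:noise}
Let $\gamma\ge D$, $\delta>0$ and $m_0\ge8H^2\bar\varepsilon$. The regularized law
with the start-up \eqref{eq:t0}, \eqref{eq:init} yields a unique solution, and $u$
is bounded and continuous on $[0,\infty)$. For all $t$ we have
$y(t)\sign y_0\ge-C\varepsilon$, and even $y(t)y_0>0$ if
$\delta\ge16H\varepsilon$. After a finite time,
\[
|y^{(i)}(t)|\le CK(\sigma_0)^{i/n}\,\bar\varepsilon^{\,1-i/n},\qquad0\le i<n .
\]
\end{prop}

\begin{proof}
By \eqref{eq:good}, $\rho_0\ge\rho_*>0$. Hence Proposition~\ref{prop:exist} and
Theorem~\ref{thm:stab} apply for all $t\ge t_0$. They give the claims on the
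solution and on $u$. They also give the last estimate, since
$r_{i+1}=K^{i/n}r^{1-i/n}$ and $r(\sigma_0)\le2^{n+1}\bar\varepsilon$.

If $\delta\ge16H\varepsilon$, then $\rho\ge\rho_\varepsilon$ at all times, and
\eqref{eq:positive} never fails. Otherwise \eqref{eq:positive} holds until $\rho$
first equals $\rho_\varepsilon$. At that instant $S\le C\rho_\varepsilon$, while
$\sigma_0\le2\rho_\varepsilon$. Theorem~\ref{thm:stab} then gives
$|y|\le Cr(\rho_\varepsilon)\le C\varepsilon$ for all later times.
\end{proof}

\subsection{Lower bound on the control amplitude}

Let $\varepsilon=0$. By a \emph{causal feedback} we mean any rule that gives
unique closed-loop solutions on every interval $[0,t]$ and that, until the
measurement first vanishes, determines $u(t)$ from the restriction of $m$ to
$[0,t]$. It may be time-varying and have unlimited memory.

\begin{thm}\label{thm:lower}
Let $0<\eta\le Y$. Suppose that a causal feedback ensures $y\ge0$ and $y(t)\to0$
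for all motions starting at rest with $y_0\in[Y/2,Y]$, all admissible $d$ and all
continuous admissible $\theta$. Suppose also that, on each such motion, $|u|\le U$
from the first instant at which $y\le\eta$. Then
\[
U\ge\frac D4\Bigl(\frac H{17}\Bigr)^{n-1}.
\]
\end{thm}

\begin{proof}
We must have $U\ge D$, since otherwise $d\equiv-D$ drives $y$ to $-\infty$. This
settles the case $H<9$. Let $H\ge9$ and $J=\lfloor(H-1)/8\rfloor$, so that
$1+8J\le H\le17J$. Put $p=\eta/6$, and define $\Delta$ by $D\Delta^n/n!=p$.

Let $y^*$, $u^*$ be the motion from rest with $y_0=Y$, $d\equiv0$ and
$\theta\equiv1$. Let $t_2$ be the first instant with $y^*=2p$, and set
\[
t_1=(t_2-\Delta)_+,\qquad\psi(t)=D(t-t_1)_+^n/n!,\qquad f=y^*-\psi .
\]
Then $0\le\psi\le p$ on $[0,t_2]$. Take $\ell=p$ if $t_2\ge\Delta$, and $\ell=2p$
otherwise. In both cases $f>\ell+p$ on $[0,t_1]$ and $f(t_2)\le\ell$. For
$j=0,\dots,J$, let $s_j$ be the first instant with $f=\ell_j:=\ell+jp/J$. Then
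$t_1\le s_J<\dots<s_0\le t_2$, so $s_{j-1}-s_j\le\Delta/J$ for some $j\ge1$. For
this $j$ define
\[
\tilde y=f-\ell_j+\frac p{2J}.
\]
This function starts at rest in $[Y/2,Y]$, and it solves the plant equation with
the input $u^*$ and the admissible disturbance $d=-\psi^{(n)}$.

On $[0,s_j]$ we have $\tilde y\ge p/(2J)$ and $0\le y^*-\tilde y\le4p$. Hence
$\theta=y^*/\tilde y$ takes values in $[1,1+8J]\subset[1,H]$. Extend it as a
constant beyond $s_j$. With this $\theta$, the measurement of $\tilde y$ on
$[0,s_j]$ is $y^*>0$, to which the feedback responds with $u^*$. By uniqueness,
the closed-loop motion $y$ for these data coincides with $\tilde y$ on $[0,s_j]$.

At $s_j$ both $y$ and $y^*$ are at most $4p<\eta$. From then on
$(y-\tilde y)^{(n)}=u-u^*\le2U$. Since $y(s_{j-1})\ge0$ and
$\tilde y(s_{j-1})=-p/(2J)$, we obtain
\[
\frac p{2J}\le\frac{2U}{n!}\Bigl(\frac\Delta J\Bigr)^n=\frac{2Up}{DJ^n}.
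\]
Thus $U\ge DJ^{n-1}/4$, and $J\ge H/17$ completes the proof.
\end{proof}

\begin{rem}
Take $\gamma=D$. With $\eta=Y$, Theorem~\ref{thm:lower} shows that
\eqref{eq:rest} is optimal up to a factor depending only on $n$. Since $\eta$ may
be arbitrarily small, the same order is needed arbitrarily close to the set-point,
which matches the terminal amplitude in Theorem~\ref{thm:main}, 4). Letting
$H\to\infty$ shows that no bounded actuator suffices if $\theta$ has no known
upper bound.
\end{rem}

\section{Exact gain condition for the second-order state feedback}\label{sec:4}

Now let $n=2$, and let $x$ be measured exactly. For $x_1\ne0$ the law of
\cite{RE1} is
\begin{equation}\label{eq:RE}
u=-\gamma\sign x_1-\frac{|x_2|x_2}{|x_1|},\qquad\gamma>0,
\end{equation}
with $u\in[-\gamma,\gamma]$ at the origin. The law of \cite{RE3} omits the last
term when $x_1x_2\ge0$. The ratios $x_2/x_1$ and $x_2^2/|x_1|$ used below appear
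in \cite{RE1}, and explicit solutions for $d=0$ are given in \cite{RE3}.

\begin{thm}\label{thm:state}
For either law, all solutions with $x_1(0)\ne0$ converge to the origin for all
$|d|\le D$ if and only if $\gamma>D$. In that case, let
\[
V_0=\bigl(x_2(0)\sign x_1(0)\bigr)_+,\qquad X=|x_1(0)|+\frac{V_0^2}{2(\gamma-D)}.
\]
The output keeps its sign until the state reaches the origin at a time $T$, and
the state then stays there. Moreover, $|x_1|\le X$,
$x_2^2\le x_2(0)^2+2(\gamma+D)X$, and
\begin{equation}\label{eq:sharp}
T\le\frac{V_0}{\gamma-D}+\pi\sqrt{\frac X{2(\gamma-D)}},\qquad
|u|\le\max\{|u(0)|,\ \gamma+2D\}.
\end{equation}
For $x_2(0)=0$, neither bound in \eqref{eq:sharp} can be reduced.
\end{thm}

\begin{proof}
By symmetry, let $x_1(0)>0$. If $\gamma\le D$, the disturbance $d\equiv\gamma$
makes $(x_1(0),0)$ an equilibrium. So let $\gamma>D$, and put
$p=\gamma-d\in[\gamma-D,\gamma+D]$.

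While $x_2\ge0$, both laws give $\dot x_2\le-(\gamma-D)$. This phase lasts at most
$V_0/(\gamma-D)$ and ends with $x_1\le X$. During it $Z=x_2^2/x_1$ decreases, so
$|u|\le|u(0)|$.

For $x_2\le0<x_1$, both laws give $u=Z-\gamma$ and
\[
\frac{\mathrm d}{\mathrm dt}\,\frac{x_2}{x_1}=-\frac p{x_1}<0 .
\]
Hence $x_2$ becomes and stays negative, and $x_1$ can serve as the independent
variable. We get $\mathrm d(Z/x_1)/\mathrm dx_1=-2p/x_1^2$. If this phase starts
with $x_1=X_1\le X$ and $Z=Z_1$, integration yields
\begin{equation}\label{eq:Z}
Z=Z_1\frac{x_1}{X_1}+2\bar p\Bigl(1-\frac{x_1}{X_1}\Bigr),
\end{equation}
where $\bar p\in[\gamma-D,\gamma+D]$ is a weighted mean of the past values of $p$.
Thus $x_1$ reaches zero within the time
\[
\int_0^{X_1}\frac{\mathrm ds}{\sqrt{2(\gamma-D)s(1-s/X_1)}}
=\pi\sqrt{\frac{X_1}{2(\gamma-D)}} .
\]
Also $x_2^2=Zx_1$ obeys the stated bound and tends to zero with $x_1$. By
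\eqref{eq:Z}, $u$ is a convex combination of $Z_1-\gamma$, its value at the start
of the phase, and $2\bar p-\gamma\in[\gamma-2D,\gamma+2D]$. This proves
\eqref{eq:sharp}. From rest, $d\equiv D$ gives equality for $T$, and $d\equiv-D$
gives $u\to\gamma+2D$ as $t\to T$.

The origin is an equilibrium, with $u=-d$. Suppose that a solution leaves it, and
let $t'$ be the left end of a subsequent maximal interval on which $x_1\ne0$, say
$x_1>0$. If $x_2(t')\ne0$, then $t'$ is also the right end of such an interval.
This is impossible, as these intervals end at the origin. So $x_2(t')=0$. But
$x_2$ decreases whenever it is positive, so $x_2\le0$ on the interval,
contradicting $x_1>0$.
\end{proof}

For example, $D=100$ requires $\gamma>100$, instead of $\gamma>1100.5$ in
\cite{RE1}. The control bound from rest becomes $\gamma+2D$, instead of
$3\gamma+2D$.

\section{Summary}\label{sec:5}

A chain of integrators of any order $n\ge2$, with a matched disturbance of known
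bound $D$, can be brought to the origin in finite time and without overshoot from
every state with nonzero output. A single measurement with an unknown sensitivity
in a known range $[1,H]$ is enough, and the control is continuous until
convergence. For motions from rest, the necessary and sufficient control amplitude
has the order $DH^{n-1}$. If the initial output is large enough relative to the
additive noise and the regularization parameter, the regularized law limits the
overshoot to a multiple of the noise level, and excludes it when that parameter
dominates the noise. For the second-order state feedbacks of \cite{RE1,RE3}, the
exact gain condition is $\gamma>D$.

The constants \eqref{eq:par} were chosen to keep the proofs short. They are far
too large to serve as a tuning rule, and no numerical or experimental evaluation
is claimed. Practical gains, the best constant in front of $DH^{n-1}$, and
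sampled-data implementation remain open.

\appendix

Matrix inequalities of the following kind are well known, cf.\
\cite{Praly,KK,CUB,PK}. We include a short proof.

\begin{lem}\label{lem:matrix}
There are symmetric $P,R\succ0$ such that
\[
PA+A^\top P\prec EE^\top,\quad PG+GP\succeq P,\quad
RA+A^\top R\prec RBB^\top R,\quad RG+GR\succ0 .
\]
The vector $L=P^{-1}E$ has $L_1>0$ and $L_n\ne0$.
\end{lem}

\begin{proof}
Associate with $e\in\mathbb R^n$ the polynomial
$p(s)=\sum_{i=1}^ne_i(-s)^{i-1}/(i-1)!$, and write $p_s$ for its derivative. Then
$Ae$ corresponds to $-p_s$, and $Ge$ to $np-sp_s$. With $\phi(s)=(1+s)^{-2n}$,
define $e^\top Pe=\int_0^\infty\phi p^2\,\mathrm ds$, and let
$\tilde G=(n+1)I-G$. Since $s\phi p^2\to0$ at infinity, integration by parts gives
\begin{align*}
2e^\top PAe&=e_1^2+\int_0^\infty\phi_s\,p^2\,\mathrm ds,\\
2e^\top PGe&=\int_0^\infty\bigl((2n+1)\phi+s\phi_s\bigr)p^2\,\mathrm ds,\\
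2e^\top P\tilde Ge&=\int_0^\infty(\phi-s\phi_s)\,p^2\,\mathrm ds .
\end{align*}
As $\phi_s<0$ and $s\phi_s\ge-2n\phi$, we obtain both inequalities for $P$, and
also $P\tilde G+\tilde GP\succ0$.

Let $\Pi$ be the matrix that reverses the order of coordinates. Then
$\Pi A\Pi=A^\top$, $\Pi E=B$ and $\Pi\tilde G\Pi=G$. Hence $Q=\Pi P\Pi$ satisfies
$AQ+QA^\top\prec BB^\top$ and $GQ+QG\succ0$, and we take $R=Q^{-1}$.

Finally, $L_1=E^\top P^{-1}E>0$. The first inequality for $P$ shows that
$A-LE^\top$ is Hurwitz, so its last row $(-L_n,0,\dots,0)$ is nonzero.
\end{proof}

The second lemma is a classical estimate of Landau--Kolmogorov type.

\begin{lem}\label{lem:interp}
Let $f^{(n-1)}$ be absolutely continuous on an interval of length $\ell$, with
$|f^{(n)}|\le Y\ell^{-n}$ almost everywhere. Suppose that $|f|\le Y$ at $n$ points
of the interval that are at least $\ell/(2n)$ apart. Then
$|f^{(i)}|\le qY\ell^{-i}$ on the interval for $0\le i<n$, where
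$q=2\,n!\,(2n)^{n-1}$.
\end{lem}

\begin{proof}
By scaling, let $\ell=Y=1$. The Taylor polynomial of $f$ of degree $n-1$, taken at
any point of the interval, is bounded by $2$ at the $n$ given points. Expand it in
the Lagrange basis of these points. Each basis polynomial is a product of $n-1$
affine factors whose values and slopes are bounded by $2n$ on the interval. It is
therefore bounded there, together with all its derivatives, by
$(n-1)!\,(2n)^{n-1}$. Summing the $n$ terms proves the claim.
\end{proof}

\end{document}
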